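# Blameworthiness in Extensive Games: Axioms, Their Limits, and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In an extensive game, a coalition is blamable for a true statement if at some moment of the play it had a strategy to prevent it. We study the logic of this modality and necessity for finitely many agents, in finite games where past moves are observed. We give sound and weakly complete axiomatizations for three classes: games with simultaneous moves, sequential games with nature, and sequential games without nature. Each system has one infinite family of axioms. With at least three agents, the first two logics have no finite axiomatization by schemata and inference rules. With at least two agents, all three logics are PSPACE-complete.

## 1 Introduction

On March 6th, 1987, the ferry *Herald of Free Enterprise* left Zeebrugge with her bow doors open and capsized, killing 193 people. The crew member who should have closed the doors was asleep, and the officer in charge of loading did not make sure that they were closed. Long before that evening, the company had dismissed requests for door indicator lights on the bridge (Sheen 1987).

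Several parties could have prevented this disaster, but their opportunities came at different times. What each party could do depended on what the others had already done. This paper is about the logical laws of blame in such situations.

### Blame in One Step and in Many

Naumov and Tao (2019) call a coalition blamable for $\varphi$ when $\varphi$ holds and the coalition had a strategy to prevent it. They axiomatized this modality, together with necessity, for one-shot games. Later they treated one-shot games with imperfect information (2020a) and two-move security games (2020b). The last of these papers poses the open problem of finding complete axioms for arbitrary extensive games.

The semantics for extensive games is well established: the strategy must have been available at some node of the actual play. Versions of it appear in Yazdanpanah et al. (2019) and in Baier, Funke, and Majumdar (2021). Shi (2024) and Cui and Naumov (2024) compared this modality with seeing-to-it and proved undefinability results. These works do not axiomatize it, and we know of no published decision procedure for its validities.

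### Contribution

We solve the problem of Naumov and Tao for finite games with observed past moves, with any finite number of agents and all their coalitions.

1. We characterize the records of "who could have forced what" that a game can realize (Theorem 1). This yields sound and weakly complete systems for three classes of games (Theorems 2 and 3).
2. With at least three agents, no finite system axiomatizes either of the two classes that allow nondeterminism, even if new inference rules are permitted (Theorem 4). In contrast, eight axioms suffice in one-shot games.
3. With at least two agents, validity is PSPACE-complete in each class (Theorem 5).

The combination of the last two results differs from what happens in group STIT logic, which for three agents is both undecidable and not finitely axiomatizable (Herzig and Schwarzentruber 2008).

The ballots in Lemma 5 adapt the canonical game of Naumov and Tao (2019), in the tradition of Pauly (2002). Generating axioms from a recursive test for representability follows the approach of Hirsch and Hodkinson (2002). Our treatment of inference rules uses a standard substitution from the theory of discriminator varieties (Burris 1992), and the hardness proof follows the pattern of Ladner (1977).

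### Paper Outline

Sections 2–4 present the semantics, the axioms, and examples. Section 5 proves the representation theorem, from which Sections 6 and 7 obtain soundness and completeness. Section 8 rules out finite axiomatizations, and Section 9 determines the complexity.

## 2 Syntax and Semantics

Fix a finite nonempty set $\mathcal A$ of agents and an infinite set of propositional variables. Coalitions are subsets of $\mathcal A$. We use the language of Naumov and Tao (2019):

$$\varphi ::= p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf N\varphi\mid\mathsf B_C\varphi .$$

We write $\overline{\mathsf N}$ for $\neg\mathsf N\neg$ and omit the braces around a single agent. The symbol $*$ denotes nature, and $\mathcal A^*=\mathcal A\cup\{*\}$.

**Definition 1.** A *game* is a finite rooted tree whose leaves are labelled with sets of variables. Each non-leaf node $v$ has a finite nonempty set $\Delta_v$ of actions and a relation "leads to" between profiles $\delta\in\Delta_v^{\mathcal A}$ and children of $v$. Every profile leads to some child, and every child is led to by some profile.

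A game is *sequential* if each non-leaf node has an *owner* in $\mathcal A^*$ and its actions are its children. If the owner is an agent $a$, then $\delta$ leads only to $\delta(a)$. If the owner is nature, then every profile leads to every child.

Let $\mathbf{All}$ be the class of all games, $\mathbf{Seq}$ the class of sequential games, and $\mathbf{Det}$ the class of sequential games in which nature owns no node. Unless stated otherwise, $\mathcal K$ is one of these three classes.

By $o[G_1,\dots,G_n]$ we denote the game in which the owner $o$ chooses among copies of $G_1,\dots,G_n$. The *play* of a leaf is the path from the root to that leaf, with both ends included. A node counts as being below itself. A child of $v$ is *compatible* with $s\in\Delta_v^C$ if some profile extending $s$ leads to it.

**Definition 2.** Let $X$ be a set of leaves. Coalition $C$ *wins* $X$ at a leaf if the leaf is in $X$. It wins $X$ at a non-leaf node $v$ if, for some $s\in\Delta_v^C$, it wins $X$ at every child compatible with $s$. We also say that $\mathcal A^*$ wins $X$ at $v$ if some leaf below $v$ is in $X$.

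A win at a non-leaf node always implies a win at some child. In a sequential game, $C$ wins at a non-leaf node exactly when it wins at *some* child, if the owner is in $C$, or at *every* child, if the owner is not in $C$. This also holds for $C=\mathcal A^*$.

**Definition 3.** Formulae are evaluated at leaves, and $[\![\varphi]\!]$ is the set of leaves that satisfy $\varphi$. Variables and connectives are interpreted as usual, and

1. $\ell\Vdash\mathsf N\varphi$ if every leaf satisfies $\varphi$;
2. $\ell\Vdash\mathsf B_C\varphi$ if $\ell\Vdash\varphi$ and $C$ wins $[\![\neg\varphi]\!]$ at some node of the play of $\ell$.

A formula is *valid* in a class if it holds at every leaf of every game in the class.

For trees of height one, this is the semantics of Naumov and Tao (2019), restricted to finite games in which every profile has an outcome.

It is convenient to have a formula saying that $C$ could at some point have forced $\varphi$. Put

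$$\mathsf P_C\varphi:=\varphi\vee\mathsf B_C\neg\varphi\quad(C\subseteq\mathcal A),\qquad \mathsf P_{\mathcal A^*}\varphi:=\overline{\mathsf N}\varphi .$$

**Lemma 1.** *Let $C\subseteq\mathcal A$ or $C=\mathcal A^*$.*

(a) *$\ell\Vdash\mathsf P_C\varphi$ iff $C$ wins $[\![\varphi]\!]$ at some node of the play of $\ell$.*

(b) *If $C$ wins $X$ but not $Y$ at $v$, then some leaf below $v$ is in $X\setminus Y$.*

*Proof.* For $C\subseteq\mathcal A$, both sides of (a) hold when $\ell\Vdash\varphi$, and otherwise they agree by Definition 3. For $\mathcal A^*$, use the root. Part (b) holds because winning is monotone in the set and depends only on the leaves below $v$. ⊠

## 3 Axioms

A *goal* is a pair $g=(C_g,\varphi_g)$, where $\varphi_g$ is a formula and $C_g$ is a nonempty coalition or $\mathcal A^*$. The goal is *ordinary* if $C_g\ne\mathcal A^*$. We write $\mathsf P_g$ for $\mathsf P_{C_g}\varphi_g$.

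A *team* is a possibly empty set $F$ of goals such that distinct goals in $F$ have disjoint sets $C_g$. Let $C_F=\bigcup_{g\in F}C_g$. A team that contains a non-ordinary goal contains nothing else.

**Definition 4.** Let $\mathcal E$ be a nonempty family of nonempty sets of ordinary goals. It is *admissible* for a team $F$ under the following condition, which depends on the class.

- $\mathbf{All}$: no $h\in\bigcap\mathcal E$ satisfies $C_F\subseteq C_h$.
- $\mathbf{Seq}$: there is $o\in\mathcal A^*$ such that (i) $o\notin C_h$ for all $h\in\bigcup\mathcal E$, and (ii) $o\in C_F$ or $\bigcap\mathcal E=\varnothing$.
- $\mathbf{Det}$: the same condition as for $\mathbf{Seq}$, with $o\in\mathcal A$.

Fix a finite set $\Gamma$ of goals. For $F,O\subseteq S\subseteq\Gamma$, define

$$\mathrm{End}(S,F):=\overline{\mathsf N}\Big(\bigwedge_{g\in F}\varphi_g\wedge\bigwedge_{g\in S}\mathsf P_g\wedge\bigwedge_{g\in\Gamma\setminus S}\neg\mathsf P_g\Big),$$

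$$\mathrm{Stage}(S,O):=\bigwedge_{\text{teams }F\subseteq O}\Big(\mathrm{End}(S,F)\vee\bigvee_{\mathcal E}\ \bigwedge_{E\in\mathcal E}\mathrm{Stage}(S\cup E,F\cup E)\Big).\tag{1}$$

Here $\mathcal E$ ranges over the families of subsets of $\Gamma\setminus S$ that are admissible for $F$. The recursion terminates because $S$ grows.

Informally, $\mathrm{Stage}(S,O)$ describes a moment at which $S$ consists of the goals that have been winnable so far, and the goals in $O$ are winnable now. The coalitions of a team $F\subseteq O$ can pursue their goals together. If they do, then either the game can end with nothing new, or it reaches a move that necessarily creates new abilities. The family $\mathcal E$ lists the possible sets of new abilities. Admissibility reflects the fact that none of them existed before that move.

The system $L_{\mathcal K}$ has the propositional tautologies, the rules of Modus Ponens and Necessitation for $\mathsf N$, and the following axioms.

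1. Truth: $\mathsf N\varphi\to\varphi$ and $\mathsf B_C\varphi\to\varphi$.
2. Distributivity: $\mathsf N(\varphi\to\psi)\to(\mathsf N\varphi\to\mathsf N\psi)$.
3. Negative Introspection: $\neg\mathsf N\varphi\to\mathsf N\neg\mathsf N\varphi$.
4. None to Blame: $\neg\mathsf B_\varnothing\varphi$.
5. Blame for Cause: $\mathsf N(\varphi\to\psi)\to(\mathsf B_C\psi\to(\varphi\to\mathsf B_C\varphi))$.
6. Chronology: $\bigvee_{S\subseteq\Gamma}\mathrm{Stage}(S,S)$, for each finite set $\Gamma$ of goals.

Axioms 1–5 come from Naumov and Tao (2019). The three systems differ only in the meaning of "admissible".

## 4 Examples

Two axioms of the one-shot system fail in extensive games. They are Fairness,
$$\mathsf B_C\varphi\to\mathsf N(\varphi\to\mathsf B_C\varphi),$$
and Joint Responsibility for disjoint $C$ and $D$,
$$\overline{\mathsf N}\mathsf B_C\varphi\wedge\overline{\mathsf N}\mathsf B_D\psi\to(\varphi\vee\psi\to\mathsf B_{C\cup D}(\varphi\vee\psi)).$$
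In the game $*[\{p\},\,a[\{p\},\varnothing],\,b[\{p\},\varnothing]]$, each of $a$ and $b$ is blamable for $p$ at some leaf. At the first leaf, however, $p$ holds and no coalition is blamable for it.

The next lemma shows the smallest use of Chronology.

**Lemma 2.** *$\vdash\mathsf N\mathsf P_C\varphi\to\overline{\mathsf N}\varphi$ for each nonempty coalition $C$.*

*Proof.* Take $\Gamma=\{g\}$ with $g=(C,\varphi)$. The family $\{\{g\}\}$ is not admissible for the empty team. Hence $\mathrm{Stage}(\varnothing,\varnothing)$ is equivalent to $\overline{\mathsf N}\neg\mathsf P_C\varphi$. The formula $\mathrm{Stage}(\Gamma,\Gamma)$ implies $\mathrm{End}(\Gamma,\Gamma)$, which implies $\overline{\mathsf N}\varphi$. Now apply Chronology. ⊠

With two or more agents, the three classes have different logics. The formula $\overline{\mathsf N}p\to\mathsf P_{\mathcal A}p$ is valid in $\mathbf{Det}$ and fails in $*[\{p\},\varnothing]$. The formula in the next lemma fails in matching pennies.

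**Lemma 3.** *$\overline{\mathsf N}\mathsf B_C\varphi\to\bigvee_{a\in C}\overline{\mathsf N}\mathsf B_a\varphi$ is valid in $\mathbf{Seq}$.*

*Proof.* Take a lowest node $v$ at which $C$ wins $[\![\neg\varphi]\!]$ and below which some leaf satisfies $\varphi$. It is not a leaf. Its owner $a$ is in $C$, since otherwise some child would have both properties. So $C$ wins $[\![\neg\varphi]\!]$ at some child, and by the choice of $v$, no leaf below that child satisfies $\varphi$. Thus $a$ alone wins $[\![\neg\varphi]\!]$ at $v$. ⊠

## 5 Representation

A *table* over $\Gamma$ is a set $W$ of *rows*, where each row $\omega$ comes with sets $\mathrm{val}(\omega)\subseteq\mathrm{had}(\omega)\subseteq\Gamma$. The first set lists the goals that come true. The second lists the goals that are claimed to have been winnable at some time.

A *$W$-game* is a game whose leaves are labelled with rows. Rows may be repeated or left unused. Let $\mathrm{won}(v)$ consist of the goals $g$ such that $C_g$ wins, at $v$, the set of leaves whose rows have $g$ in $\mathrm{val}$.

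**Definition 5.** A $W$-game is *faithful over $S$* if every leaf $\ell$, with row $\omega$, satisfies
$$\mathrm{had}(\omega)=S\cup\bigcup\{\mathrm{won}(v)\mid v\text{ is on the play of }\ell\}.$$
It is *faithful* if it is faithful over $\varnothing$.

Define the statement $R(S,O)$ by recursion (1), reading $\mathrm{End}(S,F)$ as "some row $\omega$ has $\mathrm{had}(\omega)=S$ and $F\subseteq\mathrm{val}(\omega)$".

**Lemma 4.** *In a faithful $W$-game from $\mathcal K$, let $S(v)$ be the union of the sets $\mathrm{won}(u)$ along the path from the root to $v$. Then $R(S(v),O)$ holds for every $O\subseteq\mathrm{won}(v)$.*

*Proof.* Put $S=S(v)$ and use induction on $|\Gamma\setminus S|$. Let $F\subseteq O$ be a team. Choose a lowest node $u$ below $v$ such that $S(u)=S$ and $F\subseteq\mathrm{won}(u)$. If $u$ is a leaf, then its row witnesses $\mathrm{End}(S,F)$.

Otherwise, we choose a nonempty set $U$ of children of $u$, at each of which all of $F$ is won.

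- If $F$ consists of a non-ordinary goal, let $U$ consist of one child at which this goal is won.
- If all goals in $F$ are ordinary, their coalitions are disjoint. Hence their winning actions at $u$ combine into one $s\in\Delta_u^{C_F}$. Let $U$ be the set of children compatible with $s$.

For $u'\in U$, put $E(u')=\mathrm{won}(u')\setminus S$. This set is nonempty by the choice of $u$. Its goals are ordinary, because a non-ordinary goal won at $u'$ is also won at $u$. The induction hypothesis at $u'$ gives $R(S\cup E(u'),F\cup E(u'))$.

It remains to show that $\mathcal E=\{E(u')\mid u'\in U\}$ is admissible for $F$. Note that no goal in $\bigcup\mathcal E$ is won at $u$.

For $\mathbf{All}$, suppose that $h\in\bigcap\mathcal E$ and $C_F\subseteq C_h$. Then the goals in $F$ are ordinary, and any extension of $s$ to $C_h$ wins $h$ at $u$. This is a contradiction.

For $\mathbf{Seq}$ and $\mathbf{Det}$, let $o$ be the owner of $u$. If $o\in C_h$ for some $h\in\bigcup\mathcal E$, then $h$ is won at $u$. This proves (i). If $o\notin C_F$, then $U$ contains all children of $u$, so any $h\in\bigcap\mathcal E$ would be won at $u$. This proves (ii). ⊠

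**Lemma 5.** *If $R(S,O)$ holds, then some $W$-game from $\mathcal K$ is faithful over $S$ and satisfies $O\subseteq\mathrm{won}(\mathrm{root})\subseteq S$.*

*Proof.* We use induction on $|\Gamma\setminus S|$. With each team $F\subseteq O$ we associate one or more games, called its *exits*.

- If a row witnesses $\mathrm{End}(S,F)$, the only exit is a single leaf with that row.
- Otherwise, fix an admissible family $\mathcal E$ that witnesses the other disjunct of (1). The exits are the games $H_E$, for $E\in\mathcal E$, that the induction hypothesis provides for $R(S\cup E,F\cup E)$.

All of $F$ is won at the root of each exit. A leaf exit wins no goal outside $S$. The goals outside $S$ won at the root of $H_E$ are exactly those in $E$. In particular, every exit is faithful over $S$.

We will place new nodes above copies of the exits. The resulting game is faithful over $S$ as long as no new node wins a goal outside $S$.

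Let each agent cast a ballot that is either blank or names one goal in $O$. For a profile $\delta$ of ballots, let $F(\delta)$ consist of the goals $g\in O$ named by every agent in $C_g\cap\mathcal A$. Then $F(\delta)$ is a team, and every team contained in $O$ arises in this way.

**Case I: $\mathcal K=\mathbf{All}$.** Add a single root whose actions are the ballots. A profile $\delta$ leads to all exits of $F(\delta)$. If $F(\delta)$ consists of a non-ordinary goal, then $\delta$ also leads to all exits of the empty team.

An ordinary goal in $O$ is won at the root by voting for it. A non-ordinary goal in $O$ is won at the root because it is won at some child.

Now take $h\notin S$. If $h$ is not ordinary, then no exit wins it, so the root does not either. If $h$ is ordinary, fix any ballots of $C_h$ and let all other ballots be blank. Let $F$ be the set of ordinary goals in $F(\delta)$. Then $C_F\subseteq C_h$, and $\delta$ leads to all exits of $F$. Either $F$ has a leaf exit, or admissibility gives an exit $H_E$ with $h\notin E$. Thus $h$ is not won at the root.

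**Case II: $\mathcal K$ is $\mathbf{Seq}$ or $\mathbf{Det}$.** By induction on $|F|$, we first construct for each team $F\subseteq O$ a game $K_F$ that is faithful over $S$ and has $F\subseteq\mathrm{won}(\mathrm{root})\subseteq S$. If $F$ has a leaf exit, take that leaf. Otherwise, let $o$ witness the admissibility of $\mathcal E$.

- If $o\notin C_F$, let $o$ choose among all the games $H_E$.
- If $o\in C_g$ for some $g\in F$, let $K_F=o[H_E,K_{F\setminus\{g\}}]$ for any one $E\in\mathcal E$.

In both situations $F$ is won at the root. Take $h\notin S$. If $o\in C_h$, then no child wins $h$, by (i). If $o\notin C_h$, then some child fails to win $h$. In the first situation this is because $\bigcap\mathcal E=\varnothing$, and in the second the child is $K_{F\setminus\{g\}}$. Either way, $h$ is not won at the root of $K_F$.

Finally, let the agents cast their ballots one after another and then play $K_{F(\delta)}$. Each goal in $O$ is won by voting for it. Any goal won at a voting node is won at the root of some $K_F$, so it belongs to $S$. ⊠

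**Theorem 1.** *A table $W$ has a faithful $W$-game in $\mathcal K$ if and only if $R(S,S)$ holds for some $S\subseteq\Gamma$.*

*Proof.* For one direction, apply Lemma 4 at the root. For the other, Lemma 5 gives a game that is faithful over $S$ and has $\mathrm{won}(\mathrm{root})=S$. Such a game is faithful. ⊠

## 6 Soundness

**Theorem 2.** *Every theorem of $L_{\mathcal K}$ is valid in $\mathcal K$.*

*Proof.* Axioms 1–3 and both rules are immediate from Definition 3. The empty coalition wins $X$ at $v$ only if all leaves below $v$ are in $X$, which gives None to Blame. If $[\![\varphi]\!]\subseteq[\![\psi]\!]$, then winning $[\![\neg\psi]\!]$ implies winning $[\![\neg\varphi]\!]$, which gives Blame for Cause.

For Chronology, take a game in $\mathcal K$ and regard its leaves as rows, with
$$\mathrm{val}(\ell)=\{g\in\Gamma\mid\ell\Vdash\varphi_g\},\qquad \mathrm{had}(\ell)=\{g\in\Gamma\mid\ell\Vdash\mathsf P_g\}.$$
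The game is faithful by Lemma 1(a). By (1), the formula $\mathrm{Stage}(S,O)$ holds at a leaf exactly when $R(S,O)$ holds. Now apply Theorem 1. ⊠

## 7 Completeness

Fix a formula $\varphi$, and let $\Sigma$ be the set of subformulae of $\mathsf N\varphi$. Let $\Gamma$ consist of the goals $(C,\neg\psi)$ for $\mathsf B_C\psi\in\Sigma$ with $C\neq\varnothing$, and the goals $(\mathcal A^*,\neg\psi)$ for $\mathsf N\psi\in\Sigma$.

**Definition 6.** The rows of the table $W_\varphi$ are the sets $\omega\subseteq\Sigma$ that

- respect the Boolean connectives,
- contain $\psi$ whenever they contain $\mathsf N\psi$ or $\mathsf B_C\psi$, and
- contain neither $\mathsf N\varphi$ nor any formula $\mathsf B_\varnothing\psi$.

A goal $(C,\neg\psi)\in\Gamma$ is in $\mathrm{val}(\omega)$ if $\psi\notin\omega$. An ordinary goal $(C,\neg\psi)$ is in $\mathrm{had}(\omega)$ if $\psi\notin\omega$ or $\mathsf B_C\psi\in\omega$. A goal $(\mathcal A^*,\neg\psi)$ is in $\mathrm{had}(\omega)$ if $\mathsf N\psi\notin\omega$.

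**Lemma 6.** *Formula $\varphi$ is not valid in $\mathcal K$ iff there is a faithful $W_\varphi$-game in $\mathcal K$.*

*Proof.* $(\Rightarrow)$ Take a game that refutes $\varphi$, and label each leaf with the set of formulae from $\Sigma$ that are true at it. These labels are rows, and the game is faithful by Lemma 1(a).

$(\Leftarrow)$ At a leaf $\ell$ with row $\omega$, make exactly the variables in $\omega$ true. We show by induction on $\chi\in\Sigma$ that $\ell\Vdash\chi$ iff $\chi\in\omega$. The Boolean cases and the case $\chi=\mathsf B_\varnothing\psi$ are immediate.

In the remaining cases, let $g=(C,\neg\psi)$ be the goal associated with $\chi$. By the induction hypothesis, the leaves that have $g$ in $\mathrm{val}$ form the set $[\![\neg\psi]\!]$. By faithfulness, $g\in\mathrm{had}(\omega)$ iff $C$ wins this set at some node of the play of $\ell$. Hence
$$\ell\Vdash\mathsf B_C\psi\iff\psi\in\omega\text{ and }g\in\mathrm{had}(\omega)\iff\mathsf B_C\psi\in\omega,$$
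$$\ell\nVdash\mathsf N\psi\iff g\in\mathrm{had}(\omega)\iff\mathsf N\psi\notin\omega.$$
No row contains $\mathsf N\varphi$, so some leaf refutes $\varphi$. ⊠

**Theorem 3.** *Every formula valid in $\mathcal K$ is a theorem of $L_{\mathcal K}$.*

*Proof.* Suppose that $\nvdash\varphi$, and let $\Omega$ be a maximal consistent set containing $\neg\varphi$. By Truth, $\mathsf N\varphi\notin\Omega$.

**Claim.** If $\mathrm{End}(S,F)\in\Omega$, then some row $\omega$ of $W_\varphi$ has $\mathrm{had}(\omega)=S$ and $F\subseteq\mathrm{val}(\omega)$.

*Proof of Claim.* Since $\mathsf N$ is an S5 modality, the conjunction inside $\mathrm{End}(S,F)$ belongs to a maximal consistent set $\Omega'$ that contains the same formulae of the form $\mathsf N\psi$ as $\Omega$. By Truth and None to Blame, $\omega=\Omega'\cap\Sigma$ is a row.

Truth, Blame for Cause, and Necessitation give $\vdash\mathsf B_C\psi\leftrightarrow\mathsf B_C\neg\neg\psi$, as in Lemma 3 of Naumov and Tao (2019). Therefore, for every $g\in\Gamma$, we have $g\in\mathrm{had}(\omega)$ iff $\mathsf P_g\in\Omega'$. Also, $g\in\mathrm{val}(\omega)$ iff $\varphi_g\in\Omega'$. This proves the claim.

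By Chronology, $\mathrm{Stage}(S,S)\in\Omega$ for some $S$. This formula is built from $\mathrm{End}$-formulae by conjunction and disjunction alone, so the claim implies $R(S,S)$. By Theorem 1 and Lemma 6, $\varphi$ is not valid in $\mathcal K$. ⊠

Strong completeness is impossible for finite games. The set of all formulae $\overline{\mathsf N}p_i$ and $\mathsf N\neg(p_i\wedge p_j)$ with $i\ne j$ is finitely satisfiable, but satisfying it requires infinitely many leaves.

## 8 No Finite Axiomatization

In this section, $a,b,c$ are distinct agents and $m\ge2$. Let $a_j=a$ for even $j$ and $a_j=b$ for odd $j$.

We exhibit a valid formula $\theta_m$ and a structure that refutes it. We then show that this structure satisfies every valid formula that has few blame modalities.

### A Long Valid Formula

Take distinct variables $s,p_0,\dots,p_m,r_0,\dots,r_{m-1}$, and put $\chi_j=\mathsf P_{a_j}(r_j\vee p_{j+1})$. Let $\theta_m$ be the negation of the conjunction of

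$$\mathsf P_c(s\vee p_0)\wedge\neg\mathsf P_cs\wedge\bigwedge_{j<m}\neg\chi_j,\tag{2}$$

$$\bigwedge_{j<m}\mathsf N(p_j\to\chi_j\wedge\neg\mathsf P_{a_j}r_j),\tag{3}$$

$$\mathsf N(p_m\to\neg\mathsf P_c(s\vee p_0)).\tag{4}$$

**Lemma 7.** *Formula $\theta_m$ is valid in $\mathbf{All}$.*

*Proof.* Suppose that (2)–(4) hold at $\ell$. At some node $v$ of the play of $\ell$, agent $c$ wins $[\![s\vee p_0]\!]$ but not $[\![s]\!]$. By Lemma 1(b), some leaf below $v$ satisfies $p_0$.

Suppose that a leaf below $v$ satisfies $p_j$, where $j<m$. By (3), its play contains a node $v'$ at which $a_j$ wins $[\![r_j\vee p_{j+1}]\!]$ but not $[\![r_j]\!]$. Since $\ell\nVdash\chi_j$, the node $v'$ is not on the play of $\ell$. Hence $v'$ is below $v$. By Lemma 1(b), some leaf below $v$ satisfies $p_{j+1}$.

By induction, some leaf below $v$ satisfies $p_m$. Every leaf below $v$ satisfies $\mathsf P_c(s\vee p_0)$, which contradicts (4). ⊠

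### Games That Almost Agree

Let $Z=\{w,e\}\cup\{x_j,y_j\mid 0\le j\le m\}$. We build sequential games whose leaves are labelled with elements of $Z$.

Call $x_0$ and $x_m$ *unguarded*, and call all other $x_j$ and all $y_j$ *guarded*. For each of these labels $z$, define the *gadget*
$$\hat z=\begin{cases}*[e,z],&z\text{ unguarded},\\ c[e,*[e,z]],&z\text{ guarded}.\end{cases}$$
For $0\le j<i\le m$, define
$$T_i^i=*[\hat x_i,\hat y_i],\qquad U_i^j=a_{j+1}[\hat y_j,\,*[\hat y_j,T_i^{j+1}]],\qquad T_i^j=a_j[\hat x_j,U_i^j].$$
Write $T_i=T_i^0$. For $1\le i<m$, let
$$G_i=*\big[T_m,\ c[T_i,\,*[T_i,w]]\big].$$
Every element of $Z$ labels some leaf of $G_i$.

Given $C\subseteq\mathcal A$ and $X\subseteq Z$, call a node *winning* if $C$ wins there the set of leaves with labels in $X$. Call a leaf *covered* if its play contains a winning node.

Let $f_C(X)$ consist of the labels of the covered leaves of $T_m$, together with $w$ if either $w\in X$, or $c\in C$ and the root of $T_1$ is winning. Note that $X\subseteq f_C(X)$.

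**Lemma 8.** *For each $C$ and $X$, the following holds for all but at most one $i\in\{1,\dots,m-1\}$: a leaf of $G_i$ is covered iff its label is in $f_C(X)$.*

*Proof.* If $e\notin X$, then induction on height shows that no non-leaf node is winning. In this case $f_C(X)=X$, and the statement holds for every $i$.

Assume that $e\in X$. Then every $e$-leaf is covered. Let $\bar z$ be the truth value of "the root of $\hat z$ is winning". Thus $\bar z$ is true iff either $z\in X$, or $z$ is guarded and $c\in C$. A $z$-leaf has a winning node on its path within its own gadget iff $\bar z$ is true.

We first prove two facts.

(A) In $T_m$, whether a leaf is covered depends only on its label. For all but at most one $i$, leaves of $T_i$ and $T_m$ with equal labels are covered alike.

(B) If $c\in C$, then whether the root of $T_i$ is winning does not depend on $i\in\{1,\dots,m-1\}$.

**Case I: $a,b\notin C$.** A node of $T_i$ outside the gadgets is winning iff all gadgets below it are winning. So a $z$-leaf is covered iff $\bar z$ is true, which gives (A). If $c\in C$ and $i<m$, then all gadgets of $T_i$ other than $\hat x_0$ are winning. The root then has the value $\bar x_0$, which gives (B).

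**Case II: $a\in C$ or $b\in C$.** For $j<i$, let $t_j$ and $u_j$ be the truth values of "winning" at the roots of $T_i^j$ and $U_i^j$. We claim that

$$u_j=\begin{cases}\bar y_j,&a_{j+1}\in C,\\ \bar y_j\wedge\bar x_{j+1}\wedge\bar y_{j+1},&a_{j+1}\notin C,\end{cases}\qquad t_j=\begin{cases}\bar x_j\vee u_j,&a_j\in C,\\ \bar x_j\wedge u_j,&a_j\notin C.\end{cases}\tag{5}$$

Only the second line for $u_j$ needs an argument. If $a_{j+1}\notin C$, then $a_{j+2}=a_j\in C$. When $j+1<i$, this gives $u_{j+1}=\bar y_{j+1}$ and $t_{j+1}=\bar x_{j+1}\wedge\bar y_{j+1}$. When $j+1=i$, the root of $T_i^i$ has the same value by definition. This proves (5).

The values in (5) do not depend on $i$, which gives (B).

If the node $*[\hat y_j,T_i^{j+1}]$ is winning, then so is its parent. We may therefore ignore such nodes when deciding coverage. Put $k_j=\bigvee_{l<j}(t_l\vee u_l)$. In $T_i$:

- for $j<i$, the $x_j$-leaf is covered iff $\bar x_j\vee t_j\vee k_j$;
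- for $j<i$, each $y_j$-leaf is covered iff $\bar y_j\vee t_j\vee u_j\vee k_j$;
- a leaf labelled $z\in\{x_i,y_i\}$ is covered iff $\bar z\vee k_i$.

Thus $T_i$ and $T_m$ can disagree only on $x_i$ and $y_i$, and only if $t_i\vee u_i$ is true while $k_i$ is false. This happens for at most one $i$, which gives (A).

It remains to examine the three nodes at the top of $G_i$. The root is winning only if both of its children are, so it covers nothing new. Each of the other two nodes is winning only if the root of $T_i$ is, so they cover nothing new in the copies of $T_i$. Finally, the $w$-leaf is covered iff either $w\in X$, or $c\in C$ and the root of $T_i$ is winning. The lemma now follows from (A) and (B). ⊠

We now evaluate formulae directly on $Z$. A valuation assigns a subset of $Z$ to each variable. The connectives are Boolean, $\mathsf N$ quantifies over $Z$, and
$$[\![\mathsf B_C\varphi]\!]=[\![\varphi]\!]\cap f_C(Z\setminus[\![\varphi]\!]).$$
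It follows that $[\![\mathsf P_C\varphi]\!]=f_C([\![\varphi]\!])$. Call a formula *$Z$-valid* if it is true at every point under every valuation. Substitution preserves $Z$-validity.

**Lemma 9.** *Every formula that is valid in $\mathbf{Seq}$ and has at most $m-2$ occurrences of $\mathsf B$ is $Z$-valid.*

*Proof.* Fix a valuation. Each subformula $\mathsf B_C\psi$ determines a pair $(C,Z\setminus[\![\psi]\!])$. By Lemma 8, each pair excludes at most one of the $m-1$ games $G_i$, so we can choose a game that is not excluded.

Give each leaf of this game the variables that are true at its label. By induction, every subformula has the same truth value at a leaf as at its label. The case of $\mathsf N$ uses the fact that every label occurs. Since the formula holds at all leaves, it holds at all points of $Z$. ⊠

**Lemma 10.** *Formula $\theta_m$ is not $Z$-valid.*

*Proof.* Let $[\![s]\!]=\{e\}$, $[\![p_j]\!]=\{x_j\}$, and $[\![r_j]\!]=\{e,y_j,y_{j+1}\}$. We check (2)–(4) at $w$, using the computations in the proof of Lemma 8.

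For $C=\{c\}$, Case I applies. The root of $T_1$ is winning for $X=\{e,x_0\}$, but not for $X=\{e\}$. Hence $\mathsf P_c(s\vee p_0)\wedge\neg\mathsf P_cs$ holds at $w$. Each $\chi_j$ fails at $w$, because $c\neq a_j$ and $w\notin[\![r_j\vee p_{j+1}]\!]$. This gives (2). Since $x_m$ is unguarded, $x_m\notin f_c(\{e,x_0\})$, which gives (4).

For $C=\{a_j\}$ with $j<m$, Case II applies, and $\bar z$ just means $z\in X$. If $X=\{e,y_j,y_{j+1},x_{j+1}\}$, then $u_j$ and $t_j$ are true by (5), so $x_j$ is covered. If $X=\{e,y_j,y_{j+1}\}$, then every $\bar x_l$ is false, and so are $u_l$ and $t_l$ for all $l\le j$. Hence $x_j$ is not covered. This gives (3). ⊠

A *rule* consists of finitely many premises and a conclusion, and it may be applied under any substitution of formulae for variables. An axiom schema is a rule without premises. Because $\mathcal A$ is finite, a schema with coalition parameters amounts to finitely many rules.

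**Theorem 4.** *Let $|\mathcal A|\ge3$, and let $\mathcal K$ be any class with $\mathbf{Seq}\subseteq\mathcal K\subseteq\mathbf{All}$. No set of rules with a bounded number of occurrences of $\mathsf B$ per rule derives exactly the formulae valid in $\mathcal K$. In particular, no finite set of rules does.*

*Proof.* Suppose that such a set exists, with bound $k$. Put $m=k+2$.

Consider a rule that is used in some derivation. Let $\psi$ be its conclusion and $\varphi$ the conjunction of its premises. Since the rule is used, $\sigma\varphi$ is valid for some substitution $\sigma$. Define another substitution by
$$\tau p=(\mathsf N\varphi\wedge p)\vee(\neg\mathsf N\varphi\wedge\sigma p).$$
In a game where $\mathsf N\varphi$ holds, $\tau$ changes no truth values. In any other game, it acts as $\sigma$ does. Hence $\tau\varphi$ is valid.

The $\tau$-instances of the premises are therefore derivable. So $\tau\psi$ is derivable, and thus valid. Considering again the games where $\mathsf N\varphi$ holds, we conclude that $\mathsf N\varphi\to\psi$ is valid.

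By Lemma 9, $\mathsf N\varphi\to\psi$ is $Z$-valid, and so are its substitution instances. Thus every application of the rule preserves $Z$-validity. All derivable formulae are then $Z$-valid, which contradicts Lemmas 7 and 10. ⊠

In particular, for three or more agents, no bound can be placed on $|\Gamma|$ in the Chronology axiom of $L_{\mathbf{All}}$ or $L_{\mathbf{Seq}}$.

## 9 Complexity

**Lemma 11.** *Validity in $\mathcal K$ is in PSPACE.*

*Proof.* By Lemma 6 and Theorem 1, it suffices to test whether $R(S,S)$ holds in $W_\varphi$ for some $S$. Rows have polynomial size and can be recognized in polynomial time.

Every admissible family has an admissible subfamily with at most $|\Gamma|+1$ members. To obtain it, keep one member and, for each goal outside the intersection, one member that omits this goal. The intersection does not change.

An alternating machine can now evaluate (1). It chooses $F$ universally, guesses either a row or a small admissible family, chooses $E$ universally, and repeats. Since $S$ grows, there are at most $|\Gamma|+1$ rounds. Alternating polynomial time equals PSPACE (Chandra, Kozen, and Stockmeyer 1981), which is closed under complement. ⊠

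**Lemma 12.** *If $|\mathcal A|\ge2$, then satisfiability in $\mathcal K$ is PSPACE-hard.*

*Proof.* We reduce from the truth of quantified Boolean formulae $Q_1z_1\dots Q_kz_k\,\mu(z_1,\dots,z_k)$ with $k\geq 1$, which is PSPACE-hard (Stockmeyer and Meyer 1973).

Take variables $s_i^\varepsilon$ and $d_i^\varepsilon$ for $1\le i\le k$ and $\varepsilon\in\{0,1\}$, and put $\alpha_i^\varepsilon=\mathsf P_as_i^\varepsilon$. Let $Q_i\eta$ denote a conjunction over $\eta\in\{0,1\}$ if $Q_i$ is universal, and a disjunction otherwise. Let $\xi$ be the conjunction of $Q_1\eta\,\overline{\mathsf N}d_1^\eta$ with all the formulae

$$\mathsf N\neg(\alpha_i^0\wedge\alpha_i^1),\qquad \mathsf N(d_i^\varepsilon\to\alpha_i^\varepsilon),\qquad \mathsf N(d_k^\varepsilon\to\mu(\alpha_1^1,\dots,\alpha_k^1)),\tag{6}$$

$$\mathsf N\big(d_i^\varepsilon\to\neg\alpha_{i+1}^0\wedge\neg\alpha_{i+1}^1\wedge Q_{i+1}\eta\,\neg\mathsf P_a(s_i^\varepsilon\wedge\neg d_{i+1}^\eta)\big)\qquad(i<k).\tag{7}$$

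Formula $\xi$ has polynomial size.

*Suppose that $\xi$ holds in some game.* Call a sequence $\varepsilon_1\dots\varepsilon_i$ *realized* if there are a leaf $\ell\Vdash d_i^{\varepsilon_i}$ and a node $v$ on its play such that $a$ wins $[\![s_i^{\varepsilon_i}]\!]$ at $v$, and all leaves below $v$ satisfy $\alpha_j^{\varepsilon_j}$ for every $j\le i$. By (6), each $\eta$ for which $\overline{\mathsf N}d_1^\eta$ holds is a realized sequence of length one.

Let $\ell$ and $v$ realize a sequence of length $i<k$. Consider any $\eta$ such that $\ell\nVdash\mathsf P_a(s_i^{\varepsilon_i}\wedge\neg d_{i+1}^\eta)$. By Lemma 1(b), some leaf below $v$ satisfies $d_{i+1}^\eta$. By (6), its play contains a node $v'$ at which $a$ wins $[\![s_{i+1}^\eta]\!]$. By (7), $v'$ is not on the play of $\ell$, so it is below $v$. Hence the sequence extended by $\eta$ is realized.

By (7), there are two such values $\eta$ if $Q_{i+1}$ is universal, and at least one otherwise. By (6), every realized sequence of length $k$ satisfies $\mu$. Thus the quantified formula is true.

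*Conversely, suppose that the quantified formula is true.* Fix a tree of binary sequences that branches both ways at universal quantifiers and one way at existential quantifiers, and whose sequences of length $k$ all satisfy $\mu$. For each nonempty $\sigma=\varepsilon_1\dots\varepsilon_i$ in this tree, define
$$H_\sigma=a\big[\{d_i^{\varepsilon_i},s_{i-1}^{\varepsilon_{i-1}}\},\ b[\{s_i^{\varepsilon_i}\},H_{\sigma\eta},\dots]\big].$$
Here $\sigma\eta$ ranges over the successors of $\sigma$ in the tree, and $s_{i-1}^{\varepsilon_{i-1}}$ is omitted when $i=1$. The whole game is $b[\varnothing,H_\eta,\dots]$, where $\eta$ ranges over the sequences of length one in the tree. This game belongs to $\mathbf{Det}$.

Agent $a$ wins $[\![s_i^{\varepsilon_i}]\!]$ at the root of $H_\sigma$, by moving to the second child and, if she gets another move, to the first child. She does not win it at any proper ancestor of that root, because there $b$ can force a leaf without this variable. Hence $\alpha_i^\varepsilon$ holds exactly at the leaves of the games $H_\sigma$ such that $\sigma$ has length $i$ and ends in $\varepsilon$. This gives (6) and the first two conjuncts in (7).

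For the last conjunct, let $\sigma\eta$ be in the tree. The only leaf of $H_{\sigma\eta}$ that satisfies $s_i^{\varepsilon_i}$ also satisfies $d_{i+1}^\eta$, and $b$ can move to $H_{\sigma\eta}$. So $\mathsf P_a(s_i^{\varepsilon_i}\wedge\neg d_{i+1}^\eta)$ fails at the first leaf of $H_\sigma$. The conjunct $Q_1\eta\,\overline{\mathsf N}d_1^\eta$ holds by construction. Thus $\xi$ holds. ⊠

Lemmas 11 and 12 give the last result.

**Theorem 5.** *If $|\mathcal A|\ge2$, then validity and satisfiability are PSPACE-complete in each of $\mathbf{All}$, $\mathbf{Seq}$, and $\mathbf{Det}$.*

## 10 Conclusion

In a one-shot game, a coalition has the same abilities in every play. In an extensive game, a record of blame is consistent only if the abilities behind it can be acquired in some order. For finite games with observed past moves, we turned this condition into complete axiom systems and a polynomial-space decision procedure. The axioms are generated recursively and are large. Theorem 4 shows that, with three agents and nondeterminism, axioms or rules of unbounded size are unavoidable.

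Theorem 4 does not cover two agents, or sequential games without nature. Those logics are axiomatized here, but we have not determined whether finite systems exist for them. Games in which past moves are hidden also lie outside our results. There, a coalition may have an opportunity without knowing it, and the order in which abilities arise may differ from the order in which they become known.
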